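# One stochastic pass for all targets: optimal control of elliptic PDEs with scalar Lipschitz random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expected tracking functional subject to an elliptic PDE with a random coefficient in dimension $n$. Suppose that a Finite Element system of mesh size $h$ is solved at cost $O(h^{-n\gamma})$. Martin, Krumscheid and Nobile showed that a Stochastic Gradient method with linear elements reaches accuracy $tol$ with work $O(tol^{-2-n\gamma/2})$. Multilevel methods reduce this to $O(tol^{-2})$ when $n\gamma<4$, but this work must be repeated for each new target, source term or regularization parameter. We prove that it is needed only once. We assume that the coefficient is scalar and Lipschitz, with ellipticity bounds and Lipschitz constant having all moments, and that the domain is a convex polytope or a polygon with graded meshes. For $n\gamma<4$, one sampling pass of work $O(tol^{-2})$ gives a compressed approximation of the whole gradient map. Each optimal control then requires no further samples and, up to logarithms, work $O(tol^{-n\gamma/2})$, the cost of one deterministic solve. The root mean square error is $O(tol)$ simultaneously for all targets and sources in a ball of $L^2$ and all regularization parameters above a fixed positive number. The exponent $2$ is optimal for laws known only through samples. For $\gamma=1$, the exponent $n/2$ is optimal for targets accessed through linear functionals.

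**Keywords.** PDE constrained optimization, optimization under uncertainty, stochastic approximation, multilevel Monte Carlo, expected solution operator, sparse tensor approximation

**AMS subject classifications.** 49M41, 65C05, 65N15, 65N30, 65Y20

## 1. Introduction

A control for an uncertain system is seldom computed only once. Set points change, loads are updated and the price of the control is tuned, while the statistical model of the material stays the same. It is therefore natural to ask how much of the cost caused by the uncertainty must be paid again for each new problem.

We examine this question for the optimal control problem (OCP) of Martin, Krumscheid and Nobile [12]. There, a deterministic distributed control steers the solution of a random diffusion equation towards a target. Their main result [12, Theorem 9 and Corollary 4] concerns a Stochastic Gradient (SG) method with mesh refinement. For one fixed set of data, the mean squared error after $j$ steps is $O(1/j)$, and accuracy $tol$ costs $O(tol^{-2-n\gamma/(r+1)})$. Here $r$ is the degree of the Finite Elements (FE), and one FE solve costs $O(h^{-n\gamma})$. See [7] for a related method with constraints.

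The later work relevant to us falls into three groups.

The first group uses the multilevel Monte Carlo idea of Heinrich [11] and Giles [8]. Martin, Nobile and Tsilifis [14] obtain work $O(tol^{-2})$ for a multilevel SG method when $2r+2>n\gamma$. Other multilevel methods are analyzed in [4, 16, 21] and, for the entropic risk, in [3]. In all of them the sampled PDEs have right-hand sides that depend on the data of the OCP. Solving $\nu$ problems one after another thus costs at least of order $\nu\,tol^{-2}$.

The second group improves on the Monte Carlo rate by using a known parametrization of the randomness together with regularity in the parameters [9, 13, 22]. We make no assumption of that kind.

The third group approximates averaged operators. The closest work is that of Feischl and Peterseim [6]. For bounded, uniformly elliptic matrix coefficients, they approximate the expected solution operator in the $L^2$ operator norm by a matrix with $O(tol^{-n})$ entries, up to logarithms. For $n\ge2$, this count is no smaller than the cost of a complete multilevel SG run. Sparse tensor approximation of second moments goes back to [17], and it is combined with multilevel sampling in [2]. Multilevel estimation of compressed covariance operators is studied in [10].

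Our contribution is a version of the theorem of [12] that holds for all data at once and in which the sampling cost is paid once. We work with scalar Lipschitz coefficients under Assumptions 1–3 below. These cover the hypotheses and cost model of [12] with linear elements, and they also admit lognormal coefficients with Lipschitz paths and nonconvex polygons. Let $n\gamma<4$, which includes $n\le3$ with an optimal solver. Consider any $\nu$ problems whose targets and sources lie in a fixed ball of $L^2$ and whose regularization parameters exceed a fixed positive number. We compute controls $u^{(1)},\dots,u^{(\nu)}$ with total work $W$, where

$$
\mathbb E\Big[\max_{i\le\nu}\|u^{(i)}-u^{*,(i)}\|^2\Big]\le C\,tol^2,\qquad
W\le C\Big(tol^{-2}+\nu\,tol^{-n\gamma/2}|\log tol|^{2+n\gamma/2}\Big).
$$

The constant $C$ does not depend on $\nu$, and the problems need not be known during the sampling. For $\gamma=1$, and up to logarithms, the cost of an additional control drops from $tol^{-2}$ to $tol^{-1}$ in two dimensions and to $tol^{-3/2}$ in three. For $\nu=1$ the bound equals that of [14], which no sampling method can improve.

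The method averages the affine map that sends the data to the stochastic gradient, instead of its values along an iteration. The obstacle is that the Green's function is singular on the diagonal, so it has no sparse tensor approximation of the required accuracy. We subtract an operator built from two Poisson solves and the reciprocal of the coefficient. This operator expresses the classical harmonic mean (Reuss) bound, and it has been used as a preconditioner in [5]. It is linear in the reciprocal coefficient, hence cheap to average. The new ingredient is a product estimate for the FE error of the remainder (Theorem 1), which needs only Lipschitz continuity of the coefficient.

Section 2 states the problem. Section 3 proves the product estimate, and Section 4 derives a sparse expansion from it. Section 5 analyzes the sampling pass. Section 6 contains the main result, Theorem 3, and its complexity bound, Corollary 1. Section 7 gives the lower bounds, and Section 8 concludes.

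## 2. Problem setting

Let $D\subset\mathbb R^n$ be a bounded Lipschitz polytope and $(\Gamma,\mathcal F,\mathbb P)$ a probability space. Set $U=L^2(D)$ and $Y=H^1_0(D)$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $\|\cdot\|$ for both the $L^2$ norm and the operator norm on $U$.

**Assumption 1.** *The coefficient $a:\Gamma\to C(\overline D)$ is measurable, and almost surely positive and Lipschitz. The random variable*

$$
\Lambda=\max\{\|a\|_{L^\infty},\ \|1/a\|_{L^\infty},\ \operatorname{Lip}(a)\}\ge1
$$

*has finite moments of all orders.*

Under Assumptions 1 and 2 of [12], $\Lambda$ is bounded. By Fernique's theorem, our assumption also holds for the exponential of a Gaussian field with Lipschitz paths.

For a realization of $a$ and $f\in U$, let $Sf\in Y$ solve

$$
\int_D a\,\nabla Sf\cdot\nabla\phi=\langle f,\phi\rangle\qquad\forall\phi\in Y. \tag{1}
$$

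The operator $S$ is compact, self-adjoint and positive on $U$, and it depends continuously on $a$. We denote by $G$ the same operator for $a\equiv1$.

Unless stated otherwise, $C$ denotes a constant depending only on $D$, the constants in Assumptions 2 and 3 below, and the moments of $\Lambda$. For a single realization, $A\lesssim A'$ means $A\le C\Lambda^pA'$ with an absolute exponent $p$.

### 2.1. The family of optimal control problems

The data consist of a regularization parameter $\alpha$, a source $g$ and a target $z$. The optimal control is linear in $(g,z)$, so we normalize and let the data range over

$$
\Theta=\{\theta=(\alpha,g,z):\ \alpha>0,\ g,z\in U,\ \|g\|+\|z\|\le1\}.
$$

For $\theta\in\Theta$, the OCP is

$$
\min_{u\in U}J(u),\qquad J(u)=\tfrac12\,\mathbb E\big[\|S(u+g)-z\|^2\big]+\tfrac\alpha2\|u\|^2. \tag{2}
$$

Define

$$
B=\mathbb E[S],\qquad T=\mathbb E[S^2].
$$

We suppose that a number $M\ge1$ with $\|T\|\le M^2$ is available. One choice is $M=\max\{1,C_P^2\,\mathbb E[\Lambda^2]^{1/2}\}$, where $C_P$ is the Poincaré constant.

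**Lemma 1.** *Under Assumption 1, problem (2) has a unique solution $u^*=u^*(\theta)$. Moreover, $\|u^*\|\le M\alpha^{-1/2}$ and*

$$
\nabla J(u)=\alpha u+T(u+g)-Bz. \tag{3}
$$

*Proof.* Expanding the square shows that $J$ is a continuous, strongly convex quadratic functional with gradient (3). Since $\mathbb E\|Sg\|^2=\langle Tg,g\rangle$, we have $\alpha\|u^*\|^2\le2J(0)\le(M\|g\|+\|z\|)^2\le M^2$. □

The law of $a$ therefore affects the controls only through $B$ and $T$. We will approximate both in the operator norm.

## 3. Finite Element approximation of the solution operator

Let $h_\ell=2^{-\ell}$. Let $Y_\ell\subset Y$, $\ell\ge0$, be the space of continuous piecewise linear functions on a simplicial mesh $\mathcal T_\ell$ of $D$. Denote by $S_\ell,G_\ell:U\to Y_\ell$ the Galerkin versions of $S,G$, and by $P_\ell$ the $L^2$ projection onto $Y_\ell$. We set $Y_{-1}=\{0\}$, and all operators with index $-1$ are zero.

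**Assumption 2.** *The meshes are nested, conforming and uniformly shape regular. The mesh $\mathcal T_\ell$ has at most $C2^{n\ell}$ elements, each of diameter at most $Ch_\ell$, and*

$$
\|\nabla(G-G_\ell)f\|\le Ch_\ell\|f\|\qquad\forall f\in U. \tag{4}
$$

This assumption involves only the Laplacian. It holds for uniform refinement of a convex polytope, by $H^2$ regularity. It also holds on nonconvex polygons for the graded meshes of [1].

Let $a_\ell$ be the piecewise constant function whose value on $K\in\mathcal T_\ell$ is the mean $a_K$ of $a$ over $K$. The stiffness matrix of $S_\ell$ is determined by $a_\ell$. As in [12], linear systems are regarded as solved exactly, and work is measured as follows.

**Assumption 3.** *Arithmetic operations have unit cost. There is $\gamma\ge1$ such that each of the following costs at most $C2^{n\gamma\ell}$: obtaining $a_\ell$ for a realization, assembling the load vector of $g$ or $z$ on $Y_\ell$, and solving one system with a stiffness or mass matrix on $Y_\ell$.*

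Assumptions 1–3 are in force from now on. In this section and the next, the realization $a$ is fixed and $b=1/a$. We begin with the standard error estimate.

**Lemma 2.** *For $f\in U$, the function $y=Sf$ satisfies*

$$
-\Delta y=bf+b\,\nabla a\cdot\nabla y. \tag{5}
$$

*For all $\ell\ge-1$, we have $\|\nabla(S-S_\ell)f\|\lesssim h_\ell\|f\|$ and $\|S-S_\ell\|\lesssim h_\ell^2$. The same bounds hold for $G$.*

*Proof.* Testing (1) with $b\phi$ gives (5). Hence $y=G(-\Delta y)$ with $\|\Delta y\|\lesssim\|f\|$. The first bound follows from (4) and Céa's lemma for $\ell\ge0$, and from the energy estimate for $\ell=-1$. The second follows from the first and the identity

$$
\langle(S-S_\ell)f,f'\rangle=\int_Da\,\nabla(S-S_\ell)f\cdot\nabla(S-S_\ell)f'.
$$

Taking $a\equiv1$ gives the bounds for $G$. □

We now define the reciprocal operator $R$ and its discrete counterpart by

$$
\langle Rf,f'\rangle=\int_Db\,\nabla Gf\cdot\nabla Gf',\qquad
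\langle R_\ell f,f'\rangle=\int_D\frac1{a_\ell}\nabla G_\ell f\cdot\nabla G_\ell f'. \tag{6}
$$

The remainders are $E=R-S$ and $E_\ell=R_\ell-S_\ell$. All these operators are self-adjoint, and those with index $\ell$ have range in $Y_\ell$. Let $\Pi_k=I-P_{k-1}$, so that $\Pi_0=I$.

**Theorem 1 (Product estimate).** *For all $k\ge0$ and $\ell\ge k-1$,*

$$
\|\Pi_k(E-E_\ell)\Pi_k\|\lesssim h_\ell^2\,h_k^2. \tag{7}
$$

*Proof.* By self-adjointness, it suffices to bound $|\langle(E-E_\ell)f,f\rangle|$ for $f\perp Y_{k-1}$ with $\|f\|=1$. Put $h=h_\ell$, $\rho=h_k$, $v=Gf$ and $y=Sf$. Since $G_{k-1}f=S_{k-1}f=0$, Lemma 2 gives

$$
\|\nabla v\|+\|\nabla y\|\lesssim\rho,\qquad\|v\|\lesssim\rho^2. \tag{8}
$$

*Step 1: the continuous remainder.* The field $\sigma=\nabla v-a\nabla y$ is orthogonal to $\nabla Y$. Since $b\nabla\phi=\nabla(b\phi)-\phi\nabla b$, it follows that

$$
\Big|\int_Db\,\sigma\cdot\nabla\phi\Big|=\Big|\int_D\phi\,\sigma\cdot\nabla b\Big|\lesssim\|\sigma\|\,\|\phi\|\qquad\forall\phi\in Y. \tag{9}
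$$

From $\int_D\nabla v\cdot\nabla y=\langle f,y\rangle=\int_Da|\nabla y|^2$ and the orthogonality of $\sigma$ to $\nabla y$, we obtain

$$
\langle Ef,f\rangle=\int_Db|\sigma|^2=\int_Db\,\sigma\cdot\nabla v.
$$

By (9) and (8), $\|\sigma\|\lesssim\|v\|\lesssim\rho^2$, and so $0\le\langle Ef,f\rangle\lesssim\rho^4$. This proves (7) for $\ell=k-1$, because then $E_\ell f=0$. From now on $\ell\ge k$, so $h\le\rho$.

*Step 2: an error identity.* Put $v_h=G_\ell f$, $y_h=S_\ell f$ and $e=v-v_h$. Lemma 2 and (8) give

$$
\|\nabla e\|\lesssim h,\quad\|e\|\lesssim h^2,\quad\|\nabla v_h\|\lesssim\rho,\quad\|v_h\|\lesssim\rho^2. \tag{10}
$$

The field $\sigma_h=\nabla v_h-a\nabla y_h$ is orthogonal to $\nabla Y_\ell$. As in Step 1,

$$
\int_Db|\sigma_h|^2=\int_Db|\nabla v_h|^2-\langle f,y_h\rangle.
$$

With $\chi=\sigma-\sigma_h=\nabla e-a\nabla(y-y_h)$, we deduce

$$
\langle(E-E_\ell)f,f\rangle=2\int_Db\,\sigma\cdot\chi-\int_Db|\chi|^2+\int_D\Big(b-\frac1{a_\ell}\Big)|\nabla v_h|^2. \tag{11}
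$$

The first integral equals $\int_Db\,\sigma\cdot\nabla e$. By (9) and (10), its modulus is $\lesssim\rho^2h^2$.

For the third integral, we use on each element $K$ the identity

$$
\frac1a-\frac1{a_K}=-\frac{a-a_K}{a_K^2}+\frac{(a-a_K)^2}{a\,a_K^2}.
$$

The first summand has mean zero on $K$, where $\nabla v_h$ is constant. The second is nonnegative and $\lesssim h^2$. Hence the third integral is nonnegative and $\lesssim h^2\rho^2$. It remains to prove that $\|\chi\|\lesssim h\rho$.

*Step 3: the bound on $\chi$.* Since $\chi$ is orthogonal to $\nabla Y_\ell$, every $\phi\in Y_\ell$ satisfies

$$
\int_Db|\chi|^2=\int_D\chi\cdot(b\nabla e-\nabla y+\nabla\phi).
$$

Consequently,

$$
\|\chi\|\lesssim\|b\nabla e-\nabla y+\nabla\phi\|\qquad\forall\phi\in Y_\ell. \tag{12}
$$

Extend $b$ to $\mathbb R^n$ with the same Lipschitz constant, and mollify it at scale $\rho$. The resulting function $\tilde b$ satisfies

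$$
|b-\tilde b|\lesssim\rho,\qquad|\nabla\tilde b|\lesssim1,\qquad|\nabla^2\tilde b|\lesssim\rho^{-1}.
$$

Let $w=y-\tilde bv\in Y$. By (5),

$$
-\Delta w=(b-\tilde b)f+b\nabla a\cdot\nabla y+2\nabla\tilde b\cdot\nabla v+v\,\Delta\tilde b.
$$

By (8), each term has norm $\lesssim\rho$. Thus (4) provides $\phi_1\in Y_\ell$ with $\|\nabla(w-\phi_1)\|\lesssim h\rho$.

Let $\phi_2\in Y_\ell$ be the nodal interpolant of $\tilde bv_h$. We estimate its error by superapproximation, as in [15]. On an element $K$ the function $v_h$ is affine, so $|K|^{1/2}\|v_h\|_{L^\infty(K)}\le C\|v_h\|_{L^2(K)}$ and

$$
\begin{aligned}
\|\nabla(\tilde bv_h-\phi_2)\|_{L^2(K)}&\le Ch|K|^{1/2}\|\nabla^2(\tilde bv_h)\|_{L^\infty(K)}\\
&\lesssim h\big(\|\nabla v_h\|_{L^2(K)}+\rho^{-1}\|v_h\|_{L^2(K)}\big).
\end{aligned}
$$

Summing the squares and using (10) gives $\|\nabla(\tilde bv_h-\phi_2)\|\lesssim h\rho$.

Finally, take $\phi=\phi_1+\phi_2$. Since $y=w+\tilde be+\tilde bv_h$,

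$$
b\nabla e-\nabla y+\nabla\phi=(b-\tilde b)\nabla e-e\nabla\tilde b-\nabla(w-\phi_1)-\nabla(\tilde bv_h-\phi_2).
$$

The four terms have norms $\lesssim\rho h$, $h^2$, $h\rho$ and $h\rho$, respectively. As $h\le\rho$, (12) gives $\|\chi\|\lesssim h\rho$. Then (11) yields (7). □

## 4. Sparse expansion of the gradient map

We write $\delta S_\ell=S_\ell-S_{\ell-1}$, and define $\delta R_\ell$ and $\delta E_\ell$ in the same way. For $0\le k\le\ell$, let

$$
E_{\ell k}=\Pi_k\,\delta E_\ell\,\Pi_k-\Pi_{k+1}\,\delta E_\ell\,\Pi_{k+1}.
$$

For $m\ge0$, we collect the contributions of total level $m$:

$$
X_m=\delta R_m-\sum_{\substack{\ell+k=m\\0\le k\le\ell}}E_{\ell k},\qquad
Z_m=\sum_{\substack{\ell+k=m\\ \ell,k\ge0}}\delta S_\ell\,\delta S_k. \tag{13}
$$

Both operators are self-adjoint and have range in $Y_m$.

**Lemma 3.** *We have $S=\sum_{m\ge0}X_m$ and $S^2=\sum_{m\ge0}Z_m$, with*

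$$
\|X_m\|+\|Z_m\|\lesssim(m+1)4^{-m}. \tag{14}
$$

*Proof.* Lemma 2 gives $\|\delta S_\ell\|\lesssim4^{-\ell}$ and $S=\sum_\ell\delta S_\ell$. The claims about $Z_m$ follow by taking the Cauchy product.

Lemma 2 and Theorem 1 with $k=0$ give $\|R-R_\ell\|\lesssim4^{-\ell}$. Hence $R=\sum_m\delta R_m$ with $\|\delta R_m\|\lesssim4^{-m}$.

For $k\le\ell$, Theorem 1 at the levels $\ell$ and $\ell-1$ gives $\|\Pi_k\,\delta E_\ell\,\Pi_k\|\lesssim4^{-\ell-k}$. Since $\Pi_{k+1}=\Pi_{k+1}\Pi_k$, it follows that $\|E_{\ell k}\|\lesssim4^{-\ell-k}$. This proves (14).

The sum $\sum_{k=0}^\ell E_{\ell k}$ telescopes to $\delta E_\ell$, because $\Pi_0=I$ and $\delta E_\ell\,\Pi_{\ell+1}=0$. All series converge absolutely, so $\sum_mX_m=R-E=S$. □

To average these operators cheaply, we need a short representation on which they depend linearly.

**Lemma 4.** *For each $m$ there are a vector $V_m(a)$ of length at most $C(m+1)2^{nm}$ and a linear map $\Phi_m$, independent of $a$, such that*

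$$
(X_m,Z_m)=\Phi_mV_m(a).
$$

*Computing $V_m(a)$ costs at most $C(m+1)2^{n\gamma m}$. For every vector $V$, the same work suffices to apply either operator in $\Phi_mV$ to a function given by its load vector on $Y_m$.*

*Proof.* Let $\{\varphi^\ell_p\}_p$ be the nodal basis of $Y_\ell$. By nestedness, prolongation of coefficient vectors and restriction of load vectors between levels at most $\ell$ cost $O(2^{n\ell})$.

We represent $\delta R_m$ by the element values of $1/a_m$ and, if $m\ge1$, of $1/a_{m-1}$. By (6), it depends linearly on these values. If $1/a_\ell$ in (6) is replaced by any piecewise constant $c$, the resulting operator maps $f$ to the function $w\in Y_\ell$ satisfying

$$
\int_D\nabla w\cdot\nabla\phi=\int_Dc\,\nabla G_\ell f\cdot\nabla\phi\qquad\forall\phi\in Y_\ell.
$$

Applying it therefore takes two Poisson solves.

Call an operator $F$ an $(\ell,k)$-block if $F=P_\ell FP_k$. Such an operator has a unique representation

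$$
Ff=\sum_{p,q}F_{pq}\,\langle f,\varphi^k_q\rangle\,\varphi^\ell_p
$$

with at most $C2^{n(\ell+k)}$ entries. Its adjoint is represented by the transposed matrix. Column $q$ is the coefficient vector of $F\tilde\varphi^k_q$, where $\{\tilde\varphi^k_q\}_q\subset Y_k$ is the $L^2$-dual basis. Each dual basis function is obtained from one mass matrix solve.

Let $k\le\ell$ with $k+\ell=m$, and put $Q_k=P_k-P_{k-1}$. Since $\Pi_k=Q_k+\Pi_{k+1}$,

$$
E_{\ell k}=F_{\ell k}+F_{\ell k}^*,\qquad F_{\ell k}=\big(\Pi_{k+1}+\tfrac12Q_k\big)\,\delta E_\ell\,Q_k.
$$

Both $F_{\ell k}$ and $\delta S_\ell\,\delta S_k$ are $(\ell,k)$-blocks. Each column of either matrix needs a bounded number of solves and transfers on levels at most $\ell$. Each matrix therefore costs at most $C2^{nk}2^{n\gamma\ell}\le C2^{n\gamma m}$. The terms of $Z_m$ with $k>\ell$ are adjoints of those with $k<\ell$.

Let $V_m(a)$ list the element values and the entries of these $O(m+1)$ matrices. A block is applied by one matrix-vector product, so all the claims follow. □

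## 5. Stochastic approximation of the gradient map

We estimate each $\mathbb E[V_m]$ by a Robbins–Monro recursion whose step size is the reciprocal of the number of updates. Fine levels are visited rarely. For a number $j\ge1$ of steps, define

$$
q_m=\Big\lceil\frac{16^m}{(m+1)^6}\Big\rceil,\qquad
L=\max\Big\{m\ge0:\ \frac{16^m}{(m+1)^2}\le j\Big\}. \tag{15}
$$

The sequence $16^m/(m+1)^2$ is increasing and at least $4^m$. Hence

$$
q_m\le j\quad(m\le L),\qquad L\le\log_4j,\qquad2^L\le j^{1/4}(L+1)^{1/2}. \tag{16}
$$

> **Algorithm 1: Sampling pass (independent of $\alpha$, $g$, $z$)**
>
> Set $\overline V_m=0$ and $N_m=0$ for $m=0,\dots,L$.
>
> For $i=1,\dots,j$:
>
> 1. Draw an independent realization $a^{(i)}$.
> 2. For each $m\le L$ such that $q_m$ divides $i$, increase $N_m$ by one and set $\overline V_m\leftarrow\overline V_m-N_m^{-1}\big(\overline V_m-V_m(a^{(i)})\big)$.
>
> Return $\overline V_0,\dots,\overline V_L$, which represent $(B_j,T_j)=\sum_{m\le L}\Phi_m\overline V_m$.

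The levels due at each step can be scheduled in advance, so no work is spent on the others.

We use the following consequence of symmetrization and the matrix Khintchine inequality [19, Fact 3.1 and Theorem 4.1]. If $H_1,\dots,H_N$ are independent copies of a square integrable random symmetric $d\times d$ matrix $H$, then, in the spectral norm,

$$
\mathbb E\Big\|\frac1N\sum_{i=1}^NH_i-\mathbb EH\Big\|^2\le\frac{4(1+2\lceil\log d\rceil)}N\,\mathbb E\|H\|^2. \tag{17}
$$

**Theorem 2.** *Let $\eta_j=\|B_j-B\|+\|T_j-T\|$. Then*

$$
\mathbb E[\eta_j^2]\le C/j. \tag{18}
$$

*The output of Algorithm 1 consists of at most $Cj^{n/4}(\log 2j)^{1+n/2}$ numbers. Its work is at most $Cj$ if $n\gamma<4$, and at most $Cj^{n\gamma/4}(\log 2j)^{6+n\gamma/2}$ if $n\gamma\ge4$.*

*Proof.* On termination, $N_m=\lfloor j/q_m\rfloor\ge j/(2q_m)$. Since $q_m\le C16^m(m+1)^{-6}$,

$$
N_m^{-1/2}\le Cj^{-1/2}\,4^m(m+1)^{-3}. \tag{19}
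$$

By linearity, $\Phi_m\overline V_m$ is the average of $N_m$ independent copies of $(X_m,Z_m)$. In an $L^2$-orthonormal basis of $Y_m$, these operators are symmetric matrices of order at most $C2^{nm}$. Lemma 3 and Assumption 1 give

$$
\mathbb E\big[\|X_m\|^2+\|Z_m\|^2\big]^{1/2}\le C(m+1)4^{-m},
$$

as well as $B=\sum_m\mathbb E[X_m]$ and $T=\sum_m\mathbb E[Z_m]$.

We combine (17) with Minkowski's inequality, which requires no independence between levels:

$$
\mathbb E[\eta_j^2]^{1/2}\le C\sum_{m\le L}(m+1)^{3/2}4^{-m}N_m^{-1/2}+C\sum_{m>L}(m+1)4^{-m}.
$$

By (19), the first sum is at most $Cj^{-1/2}\sum_m(m+1)^{-3/2}$. The second is at most $C(L+2)4^{-L-1}$, and this is at most $Cj^{-1/2}$ by the maximality of $L$. This proves (18).

By Lemma 4, the output has length at most $C(L+1)2^{nL}$, and the work is at most

$$
C\sum_{m\le L}\frac j{q_m}(m+1)2^{n\gamma m}\le Cj\sum_{m\le L}(m+1)^7\,2^{(n\gamma-4)m}.
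$$

The last sum is bounded independently of $L$ if $n\gamma<4$. Otherwise it is at most $(L+1)^82^{(n\gamma-4)L}$. The stated bounds now follow from (16). □

## 6. Steepest descent for arbitrary data

Once the data are given, we run steepest descent with $B_j,T_j$ in place of $B,T$ in (3). The operator $T_j$ need not be positive. A final rescaling controls the error on the event that $T_j$ is far from $T$.

> **Algorithm 2: Control for the data $\theta=(\alpha,g,z)\in\Theta$**
>
> Set $\tau=(\alpha+M^2)^{-1}$, $i_{\max}=\lceil(\log j)/(\tau\alpha)\rceil$ and $w_0=0$.
>
> For $i=0,\dots,i_{\max}-1$, set
> $$w_{i+1}=w_i-\tau\big(\alpha w_i+T_j(w_i+g)-B_jz\big).$$
> Return the projection $u_j(\theta)$ of $w_{i_{\max}}$ onto the ball $\{u\in U:\|u\|\le M\alpha^{-1/2}\}$.

We can now state the main result. Put

$$
c_\alpha=M\alpha^{-1/2}+4\alpha^{-1}\big(1+M\alpha^{-1/2}\big).
$$

**Theorem 3.** *Let Assumptions 1–3 hold, and run Algorithm 1 once with $j$ steps. The random variable $\varepsilon_j=\eta_j+j^{-1/2}$ does not depend on the data and satisfies $\mathbb E[\varepsilon_j^2]\le C/j$. Almost surely,*

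$$
\|u_j(\theta)-u^*(\theta)\|\le c_\alpha\,\varepsilon_j\qquad\text{for all }\theta=(\alpha,g,z)\in\Theta. \tag{20}
$$

*Each call of Algorithm 2 uses no realization of $a$, and its work is at most*

$$
C\,(1+M^2/\alpha)\;j^{n\gamma/4}(\log 2j)^{2+n\gamma/2}. \tag{21}
$$

*Proof.* The moment bound follows from (18). Fix the output of Algorithm 1 and any $\theta\in\Theta$, and let $\varrho=M\alpha^{-1/2}$. By Lemma 1, $\|u^*\|\le\varrho$.

If $\eta_j>\alpha/2$, then $\|u_j-u^*\|\le2\varrho\le4\varrho\,\eta_j/\alpha$, and (20) holds.

Suppose that $\eta_j\le\alpha/2$. Since $\nabla J(u^*)=0$,

$$
w_{i+1}-u^*=\big(I-\tau(\alpha I+T_j)\big)(w_i-u^*)-\tau\big((T_j-T)(u^*+g)-(B_j-B)z\big).
$$

From $0\le T\le M^2I$ we get $\|I-\tau(\alpha I+T)\|\le1-\tau\alpha$. Therefore

$$
\|w_{i+1}-u^*\|\le\Big(1-\frac{\tau\alpha}2\Big)\|w_i-u^*\|+\tau\eta_j(\varrho+1).
$$

Iterating this inequality gives

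$$
\|w_{i_{\max}}-u^*\|\le e^{-\tau\alpha i_{\max}/2}\varrho+\frac{2\eta_j}\alpha(\varrho+1)\le\varrho\,j^{-1/2}+\frac{2\eta_j}\alpha(\varrho+1).
$$

Projection onto a ball containing $u^*$ does not increase the distance to $u^*$. This proves (20).

All iterates lie in $Y_L$, and $g,z$ enter only through their load vectors on $Y_L$. By Lemma 4, one step costs at most $C(L+1)2^{n\gamma L}$. There are at most $1+(1+M^2/\alpha)\log j$ steps, so (21) follows from (16). □

**Corollary 1.** *Let Assumptions 1–3 hold with $n\gamma<4$. Fix $\alpha_0>0$ and $0<tol\le1/2$, and set $j=\lceil tol^{-2}\rceil$. Let $\theta_1,\dots,\theta_\nu\in\Theta$ have regularization parameters at least $\alpha_0$. These data may depend measurably on the samples and on controls computed earlier. Then*

$$
\mathbb E\Big[\max_{i\le\nu}\|u_j(\theta_i)-u^*(\theta_i)\|^2\Big]\le C\,tol^2,
$$

*and the total work satisfies*

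$$
W\le C\Big(tol^{-2}+\nu\,tol^{-n\gamma/2}|\log tol|^{2+n\gamma/2}\Big). \tag{22}
$$

*Here $C$ also depends on $\alpha_0$ and $M$, but not on $\nu$ or $tol$. For $n\gamma\ge4$, the same statement holds with the first term of (22) replaced by $tol^{-n\gamma/2}|\log tol|^{6+n\gamma/2}$.*

*Proof.* By (20), the maximum is at most $c_{\alpha_0}^2\varepsilon_j^2$. The work is that of Theorem 2 plus $\nu$ times the bound (21). □

Table 1 compares this with separate runs of the earlier methods.

| Method | First control | Each further control |
|---|---|---|
| SG with mesh refinement [12] | $tol^{-2-n\gamma/2}$ | $tol^{-2-n\gamma/2}$ |
| Multilevel SG [14] | $tol^{-2}$ | $tol^{-2}$ |
| Algorithms 1 and 2 | $tol^{-2}$ | $tol^{-n\gamma/2}\lvert\log tol\rvert^{2+n\gamma/2}$ |

*Table 1. Work bounds for linear elements, $n\gamma<4$ and $\alpha\ge\alpha_0$.*

**Remark 1 (Tail bound).** Suppose that $\Lambda$ is bounded, as in [12]. By (14), changing $a^{(i)}$ changes $\eta_j$ by at most

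$$
\kappa_i=C\sum_{m\le L,\ q_m\mid i}(m+1)4^{-m}N_m^{-1}.
$$

Minkowski's inequality and (19) give

$$
\Big(\sum_i\kappa_i^2\Big)^{1/2}\le C\sum_{m\le L}(m+1)4^{-m}N_m^{-1/2}\le Cj^{-1/2}.
$$

The bounded differences inequality then yields $\mathbb P\big(\varepsilon_j>C(1+s)j^{-1/2}\big)\le e^{-s^2}$ for $s>0$. A single exceptional event serves for all data.

**Remark 2 (Constraints).** Let the control be restricted to a closed convex set $U_{\rm ad}\subset U$ containing $0$, and project each iterate of Algorithm 2 onto $U_{\rm ad}$. The projection is nonexpansive, and the constrained minimizer is a fixed point of the exact projected step. The norm bound of Lemma 1 still holds, and the final rescaling preserves feasibility. The proof of (20) therefore applies simultaneously to all such sets. The bound (21) does not include the cost of the projections or of the load vectors of the projected iterates.

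## 7. Lower bounds

We now show that the first term in (22) is optimal and that, for $\gamma=1$, the cost per control is optimal up to logarithms. The proofs are standard: Le Cam's two-point method [20] and the zero-information argument of information-based complexity [18].

**Theorem 4.** *Fix $\alpha>0$ and $g=0$.*

*(a) There are a target $z$ with $\|z\|=1$ and a constant $c>0$ with the following property. For every $N\ge1$ and every possibly randomized estimator $\hat u$ based on $N$ independent realizations of $a$, some law supported on the constants $\{1,2\}$ gives*

$$
\mathbb E\|\hat u-u^*\|^2\ge c/N.
$$

*(b) For every law satisfying Assumption 1, there is $c>0$ with the following property. Let $z\mapsto\hat u(z)$ be any map that uses at most $N$ adaptively chosen continuous linear functionals of $z$. Even if the map depends on the law,*

$$
\sup_{\|z\|\le1}\|\hat u(z)-u^*(\alpha,0,z)\|\ge c\,(N+1)^{-2/n}.
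$$

*Proof.* (a) Let $z$ be a normalized Dirichlet eigenfunction of $-\Delta$ whose eigenvalue $\lambda$ satisfies $\alpha\lambda^2\ge1$. Let $a\equiv2$ with probability $p$, and $a\equiv1$ otherwise. By (3), $u^*=F(p)z$, where

$$
F(p)=\frac{\lambda(1-p/2)}{\alpha\lambda^2+1-3p/4},\qquad
|F'(p)|\ge c_0:=\frac\lambda{4(\alpha\lambda^2+1)^2}.
$$

Take $p_\pm=\frac12\pm\frac1{8\sqrt N}$, with optimal controls $u_\pm$. The Kullback–Leibler divergence between the two sample distributions is at most

$$
N\,\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac4{15}.
$$

By Pinsker's inequality, their total variation distance is below $1/2$. Now integrate the inequality

$$
\|\hat u-u_+\|^2+\|\hat u-u_-\|^2\ge\tfrac12\|u_+-u_-\|^2
$$

against the minimum of the two distributions. The two mean squared errors have a sum of at least $\frac14\|u_+-u_-\|^2\ge c_0^2/(64N)$.

(b) The formula

$$
\langle Sf,f\rangle=\max_{\phi\in Y}\Big(2\langle f,\phi\rangle-\int_Da|\nabla\phi|^2\Big)
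$$

gives $S\ge\Lambda^{-1}G$, and hence $B\ge\mathbb E[\Lambda^{-1}]\,G$.

Consider the functionals that are selected when every answer is zero. Some unit vector $z$ in the span of the first $N+1$ Dirichlet eigenfunctions is annihilated by all of them. Then $\hat u(z)=\hat u(-z)$. For one of the targets $\pm z$, the error is therefore at least

$$
\|(\alpha I+T)^{-1}Bz\|\ge\frac{\langle Bz,z\rangle}{\alpha+M^2}\ge\frac{\mathbb E[\Lambda^{-1}]}{(\alpha+M^2)\,\lambda_{N+1}},
$$

where $\lambda_{N+1}$ is the $(N+1)$-th Dirichlet eigenvalue. Comparison with a cube contained in $D$ gives $\lambda_{N+1}\le C(N+1)^{2/n}$. □

Part (b) applies to each outcome of a randomized method. A guarantee of accuracy $tol$ that is uniform in the target, as in Theorem 3, thus requires a budget of order at least $tol^{-n/2}$ functionals for reading the target. Part (a) shows that $\nu$ separate runs of a method with a prescribed sample size cost at least of order $\nu\,tol^{-2}$ in the worst case.

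## 8. Conclusions

For scalar Lipschitz coefficients, under Assumptions 1–3 and $n\gamma<4$, the mean square rate $1/j$ of [12] can be obtained for all normalized data with $\alpha\ge\alpha_0$ at once, from a single pass of work $O(j)$. Each control then costs one deterministic solve, up to logarithms. The reason is that the singular part of the solution operator is linear in $1/a$, while the remainder obeys the product estimate (7).

We have not optimized the logarithmic factors or the dependence on $\alpha$. The analysis treats linear solves as exact, and we report no numerical experiments. Step 1 in the proof of Theorem 1 uses that $a$ is both scalar and Lipschitz, so matrix-valued or rougher coefficients would require another argument.

## References

[1] C. Băcuţă, V. Nistor, and L. T. Zikatanov, *Improving the rate of convergence of 'high order finite elements' on polygons and domains with cusps*, Numer. Math. **100** (2005), 165–184.

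[2] A. Barth, C. Schwab, and N. Zollinger, *Multi-level Monte Carlo finite element method for elliptic PDEs with stochastic coefficients*, Numer. Math. **119** (2011), 123–161.

[3] N. Baumgarten, P. A. Guth, D. Schneiderhan, and T. Vanzan, *Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization*, arXiv:2606.09291 (2026).

[4] N. Baumgarten and D. Schneiderhan, *Multilevel stochastic gradient descent for optimal control under uncertainty*, arXiv:2506.02647 (2025).

[5] S. Dolgov, B. N. Khoromskij, I. Oseledets, and E. Tyrtyshnikov, *A reciprocal preconditioner for structured matrices arising from elliptic problems with jumping coefficients*, Linear Algebra Appl. **436** (2012), 2980–3007.

[6] M. Feischl and D. Peterseim, *Sparse compression of expected solution operators*, SIAM J. Numer. Anal. **58** (2020); arXiv:1807.01741.

[7] C. Geiersbach and W. Wollner, *A stochastic gradient method with mesh refinement for PDE-constrained optimization under uncertainty*, SIAM J. Sci. Comput. **42** (2020); arXiv:1905.08650.

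[8] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. **56** (2008), 607–617.

[9] P. A. Guth and A. Van Barel, *Multilevel quasi-Monte Carlo for optimization under uncertainty*, Numer. Math. **154** (2023).

[10] H. Harbrecht, L. Herrmann, K. Kirchner, and C. Schwab, *Multilevel approximation of Gaussian random fields: covariance compression, estimation, and spatial prediction*, Adv. Comput. Math. **50** (2024).

[11] S. Heinrich, *Monte Carlo complexity of global solution of integral equations*, J. Complexity **14** (1998), 151–175.

[12] M. Martin, S. Krumscheid, and F. Nobile, *Analysis of stochastic gradient methods for PDE-constrained optimal control problems with uncertain parameters*, MATHICSE Technical Report 04.2018, EPFL, 2018.

[13] M. Martin and F. Nobile, *PDE-constrained optimal control problems with uncertain parameters using SAGA*, SIAM/ASA J. Uncertain. Quantif. **9** (2021).

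[14] M. Martin, F. Nobile, and P. Tsilifis, *A multilevel stochastic gradient method for PDE-constrained optimal control problems with uncertain parameters*, arXiv:1912.11900 (2019).

[15] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp. **28** (1974), 937–958.

[16] F. Nobile and T. Vanzan, *Multilevel quadrature formulae for the optimal control of random PDEs*, arXiv:2407.06678 (2024).

[17] C. Schwab and R. A. Todor, *Sparse finite elements for elliptic problems with stochastic loading*, Numer. Math. **95** (2003), 707–734.

[18] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[19] J. A. Tropp, *The expected norm of a sum of independent random matrices: an elementary approach*, in High Dimensional Probability VII, Birkhäuser, 2016. Numbering as in arXiv:1506.04711.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

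[21] A. Van Barel and S. Vandewalle, *Robust optimization of PDEs with random coefficients using a multilevel Monte Carlo method*, SIAM/ASA J. Uncertain. Quantif. **7** (2019), 174–202.

[22] *A stochastic approximation method with gradient reuse and optimal convergence rates*, preprint, arXiv:2612.30759 (2026).
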